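# Size of Precisely Analyzable Networks under Convex Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that can be certified with convex relaxations are markedly less accurate than ordinary networks of the same size. Earlier work asked which functions have a precisely analyzable network at all, and the known general constructions for all input boxes have exponential size. We study how many neurons precise analysis costs. We show that: (i) every ReLU network can be rewritten, without changing its function, so that a multi-neuron relaxation convexifying after each neuron is $\varepsilon$-precise on *all* boxes, at a size polynomial in the original size and in the logarithms of the Lipschitz constant and $1/\varepsilon$; (ii) if activations may be chosen freely, $O(d^2\log^2(1/\varepsilon))$ neurons suffice for every 1-Lipschitz function of $d$ variables, whereas single-neuron relaxations need $2^{\Omega(d)}$ at any depth; and (iii) the dependence on $\varepsilon$ cannot be removed, even with arbitrary activations of $d-1$ variables and boundedly many case splits.

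## 1 Introduction

Most scalable proofs of adversarial robustness enclose the reachable states of a network in a convex set (Singh et al., 2019a; Salman et al., 2019). Training a network so that such a proof succeeds costs accuracy, and it is natural to suspect the relaxations themselves. Baader et al. (2024) support this suspicion: no ReLU network for $\max(x,y)$ has exact bounds under a single-neuron relaxation. Yet any positive error is attainable with a large enough network (Baader et al., 2020). The question that bears on accuracy is therefore one of size:

> *How many additional neurons does it take to make a network precisely analyzable?*

**Table 1:** Neurons needed for error $\varepsilon$ on all boxes, for $d\ge2$. Here $L=O(\log((\lambda+1)/\varepsilon))$, where $\lambda$ is the Lipschitz constant. New results are bold.

| Analysis | Given ReLU network of size $S$ | 1-Lipschitz function, free activations | The same, with $\varepsilon=0$ |
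|---|---|---|---|
| none required | $S$ | $O(d^2)$ | $O(d^2)$ |
| single-neuron | finite | $\mathbf{2^{\Omega(d)}}$ at $\varepsilon=1/7$ | **impossible** |
| multi-neuron (MN) | $\mathbf{O(dL(S+dL))}$ | $\mathbf{O(d^2L^2)}$ | **impossible** |

**This Work: The Cost of Precision.** We ask for one network that is precise on all boxes at once, since a trained network does not know its test inputs. Our lower bounds allow arbitrary activations. With these, $O(d^2)$ neurons encode every continuous function (Kolmogorov, 1957), so any further cost is caused by the analysis alone.

**Key Results on Approximate Precision**

- Under a multi-neuron relaxation, every ReLU network has a precisely analyzable equivalent of polynomial size (Theorem 4.6(i)).
- The same construction gives a Kolmogorov–Arnold theorem for certified networks (Theorem 4.6(ii)).
- There is a classification task on which $O(d^2)$ neurons reach 100% certified accuracy under this relaxation, while single-neuron relaxations need $2^{\Omega(d)}$ neurons to exceed 51% (Theorem 4.8).

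**Key Result on Exact Precision**

- Some smooth, convex, monotone function has no exactly analyzable finite network. This holds for all activations and all convex domains that process fewer than $d$ pre-activations at a time (Corollary 5.7).

**Implications for Certified Training.** Whatever robust accuracy a ReLU classifier attains with a small margin, a polynomially larger one attains as certified accuracy. Convexifying after every neuron thus does not by itself explain the accuracy gap. This is a statement about expressivity. Our networks have very large weights, and we give no efficient way to compute the multi-neuron bounds. None should be expected, as verification is NP-hard (Katz et al., 2017).

## 2 Background on Convex Relaxations

**Notation.** We write $[n]=\{1,\dots,n\}$. A box is a product of compact intervals, which may be points. Distances between inputs are measured in $\ell_\infty$.

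A *network of size $S$* is a list of neurons $y_j=\varphi_j(v_j)$. Here $\varphi_j\colon\mathbb R\to\mathbb R$, and $v_j$ is an affine function of the *state* $z=(x,y_1,\dots,y_{j-1})$. The output is an affine function of the final state. Skip connections are thus allowed, as in Baader et al. (2024).

### 2.1 Relaxations for Arbitrary Activations

An analysis of a box $B$ produces sets of states $Z_0,\dots,Z_S$.

**Triangle ($\Delta$).** Put $Z_0=B$ and
$$Z_j=\bigl\{(z,y): z\in Z_{j-1},\ (v_j(z),y)\in\operatorname{conv}\{(t,\varphi_j(t)):t\in v_j(Z_{j-1})\}\bigr\}.$$
This is the tightest single-neuron relaxation, so lower bounds for it also apply to IBP and DeepPoly.

**Multi-Neuron (MN).** Put $Z_0=B$ and
$$Z_j=\operatorname{conv}\{(z,\varphi_j(v_j(z))):z\in Z_{j-1}\}.$$
Each step relaxes one activation, jointly with the values already computed. This is the relaxation $\mathcal M_1$ of Mao et al. (2026), applied with one nonlinear neuron per layer. Taking hulls less often only tightens it.

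**Groups and Case Splits.** A *gate of arity $k$* is a map $g(z)=(z,\varphi(Az))$, where $A$ is an affine map into $\mathbb R^k$ and $\varphi\colon\mathbb R^k\to\mathbb R^k$ is any function. An *$R$-analysis* of a network with gates $g_1,\dots,g_S$ is any choice of sets with
$$Z_0\supseteq B,\qquad Z_j\supseteq g_j(Z_{j-1}),$$
each a union of at most $R$ convex sets. This covers $\Delta$, MN, relaxations of disjoint groups of $k$ neurons (Singh et al., 2019b), and case splits made on the input or during the forward pass.

### 2.2 Definitions

**Definition 2.1 (Precision).** A network $h$ *encodes* $f\colon[0,1]^d\to\mathbb R$ if $h=f$ on $[0,1]^d$. For an analysis $D$, let $h^D(B)$ be the set of outputs on $Z_S$. The analysis is *$\varepsilon$-precise* for $f$ if
$$h^D(B)\subseteq[\min\nolimits_Bf-\varepsilon,\ \max\nolimits_Bf+\varepsilon]\quad\text{for all boxes }B\subseteq[0,1]^d.$$

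For $\varepsilon=0$ this is the notion of Baader et al. (2024). Taking $B$ to be a point shows that $\varepsilon$-precision implies $|h-f|\le\varepsilon$.

**Definition 2.2 (Certification).** A box $B$ with label $\pm1$ is *$D$-certified* if all elements of $h^D(B)$ have the sign of the label.

## 3 Related Work

**Expressivity under Single-Neuron Relaxations.** Baader et al. (2020) and Wang et al. (2022) construct $\varepsilon$-precise networks for IBP, of size exponential in $d$. Mirman et al. (2022) rule out exact precision for IBP, and Baader et al. (2024) do so for ReLU networks under $\Delta$.

**Expressivity under Multi-Neuron Relaxations.** The closest work is Mao et al. (2026). They show that layerwise relaxations can have unbounded error on a given network. They also show that, on an input polytope fixed in advance, an enlarged network has exact bounds under a sufficiently strong layerwise relaxation. For $\max$, they find that a dimension-independent relaxation suffices. Theorem 4.6 handles every network and all boxes simultaneously, one neuron at a time, in exchange for an exponentially small error.

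**Free Activations.** Kolmogorov (1957) writes every continuous function on $[0,1]^d$ as $\sum_{q=0}^{2d}\chi_q(\sum_i\psi_{qi}(x_i))$ with continuous $\chi_q$ and $\psi_{qi}$. Learnable activations are now used in practice (Liu et al., 2024) and studied in verification (Schwartz et al., 2026). Filmus et al. (2016) ask about superpositions of nondecreasing functions, and Hrubeš and Pudlák (2017) give upper bounds for them on finite domains. Interval analysis of such superpositions is a special case of §5, which must also handle free affine maps and relational domains.

**Techniques.** Convexifying one variable at a time is familiar from lift-and-project (Balas et al., 1993). Our codes resemble the three-valued encodings of hazard-free circuits (Ikenmeyer et al., 2019), and dyadic splitting also underlies the constructions of Hrubeš and Pudlák (2017). The rounds in §4.1 are reminiscent of inductive counting (Immerman, 1988). The neuron-by-neuron count in Appendix B follows Bartlett et al. (1998).

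## 4 Convex Relaxations with Approximate Precision

We first construct precise networks for MN and then show that $\Delta$ admits no such construction. Proofs of the lemmata are deferred to Appendices A and B.

### 4.1 Multi-Neuron Relaxations

Intuitively, MN is an adversary that may average reachable states after every neuron. Averaging cannot disturb a subnetwork whose input is a vertex of the unit cube, since a vertex is not an average of other points of the cube. Averaging two vertices with the same number of ones, in turn, enlarges the support. We therefore store the input as a vector in a cube and run the original network repeatedly, pushing positive entries towards 1 after each run. The support can grow only so often, so some run succeeds.

A statement about the state *holds* if it is true at every point of the analysis set.

**Lemma 4.1 (Proof Rules).** Under MN:

(a) For $y=\operatorname{ReLU}(v)$, both $y\ge0$ and $y\ge v$ hold. If $e$ is an affine function of the state before $y$, and $v\le e$ and $e\ge0$ hold, then $y\le e$ holds.

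(b) Let $y_1,\dots,y_q$ be neurons, in this order but not necessarily consecutive, with concave activations $\varphi_i$. Suppose their pre-activations $v_i$ depend only on the state $z$ before $y_1$. Let $G(z,y_1,\dots,y_q)$ be concave, and nondecreasing in $y_2,\dots,y_q$. If $G(z,\varphi_1(v_1),\dots,\varphi_q(v_q))\ge0$ holds, then $G(z,y_1,\dots,y_q)\ge0$ holds.

(c) Let $N$ be a subnetwork with Lipschitz activations, input $s$ and output $o$. There is a constant $\Lambda_0$, depending only on $N$, with the following property. If $s\in[0,1]^m$ holds, then $\|o-N(b)\|_\infty\le\Lambda_0\|s-b\|_1$ holds for every $b\in\{0,1\}^m$.

We need a short code that still names a point of the box after its support has grown. It records, for each binary digit, whether a 0 and whether a 1 has been seen. At the first digit where both have been seen, the midpoint of the current dyadic interval lies between two admissible points.

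**Definition 4.2 (Codes).** Fix $L\ge1$ and put $C=2^L$. A *code* is a nonnegative vector $s=(s_{\ell,\beta})$ indexed by $\ell\in[L]$ and $\beta\in\{0,1\}$. Its *weight* is $W(s)=\min_\ell(s_{\ell,0}+s_{\ell,1})$, and it is *full* if $W(s)\ge1$. For a prefix $p\in\{0,1\}^{\ell-1}$ put
$$\operatorname{mid}(p)=\sum_{j<\ell}p_j2^{-j}+2^{-\ell},\qquad \operatorname{dev}_p(s)=\sum_{j<\ell}s_{j,1-p_j}.$$
The code is *$[l,u]$-consistent* if, for all $\ell\in[L]$ and all such $p$,
$$\operatorname{mid}(p)>u\ \Rightarrow\ s_{\ell,1}\le C\operatorname{dev}_p(s),\qquad \operatorname{mid}(p)<l\ \Rightarrow\ s_{\ell,0}\le C\operatorname{dev}_p(s).\tag{1}$$

For a fixed interval, the consistent codes form a closed convex cone.

**Lemma 4.3 (Encoder).** There is a network $\operatorname{Enc}$ of $2L$ ReLUs mapping a real $x$ to a code $s$, such that $s\in[0,1]^{2L}$ and $s_{\ell,0}+s_{\ell,1}=1$ always hold. If $x\in[l,u]$ holds, then it holds that $s$ is $[l-2^{-L},u]$-consistent.

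**Lemma 4.4 (Decoder).** There is a network $\operatorname{Dec}$ of $2L$ ReLUs mapping codes to $[0,1]$ with the following property. Let $[l,u]$ meet $[0,1]$. If it holds that the input is a full $[l,u]$-consistent code, then it holds that the output lies in $[l-2^{-L},u+2^{-L}]$.

Let $m=2dL$. Let $F\subset[0,1]^d$ be the finite set obtained by applying $\operatorname{Dec}$ to $d$-tuples of Boolean codes. Fix a continuous $f\colon[0,1]^d\to[0,1]$.

For a box $B=\prod_i[l_i,u_i]$, let $f_-$ and $f_+$ be the minimum and maximum of $f$ within distance $2^{1-L}$ of $B$. Put $I_i=[l_i-2^{-L},u_i]$ and $J=[f_--2^{-L},f_+]$. We maintain input codes $s=(s^1,\dots,s^d)$ and an output code $w$, subject to the invariant $\operatorname{Inv}(t)$:

1. $s\in[0,1]^m$, and each $s^i$ is full and $I_i$-consistent;
2. $w$ is a $J$-consistent code;
3. $\|s\|_1+(m+1)W(w)\ge t$.

The first two conditions say that nothing false has been recorded. The third measures progress.

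**Lemma 4.5 (Round).** Let $g$ be a network with Lipschitz activations that agrees with $f$ on $F$. There is a subnetwork $(s,w)\mapsto(s',w')$, made of one copy of $g$ and $O(dL)$ ReLUs, with the following property. For every box $B\subseteq[0,1]^d$ and every integer $0\le t\le m$, if $\operatorname{Inv}(t)$ holds for $(s,w)$, then $\operatorname{Inv}(t+1)$ holds for $(s',w')$.

**Theorem 4.6 (Precision at Polynomial Size).** Let $f\colon[0,1]^d\to[0,1]$ be $\lambda$-Lipschitz, let $0<\varepsilon<1$, and put $L=\lceil\log_2(4(\lambda+1)/\varepsilon)\rceil$.

(i) If a ReLU network of size $S$ encodes $f$, then so does a ReLU network of size $O(dL(S+dL))$ whose MN-analysis is $\varepsilon$-precise.

(ii) In every case, $f$ is encoded by a network of size $O(d^2L^2)$ with continuous activations whose MN-analysis is $\varepsilon$-precise.

*Proof.* We proceed in three steps.

**First – The Subroutine.** For (i), let $g=h$ be the given network. For (ii), choose a linear form $a^\top x$ that is injective on $F$. Let $g(x)=\varphi(a^\top x)$, where $\varphi$ is a piecewise linear interpolant of the values of $f$ on $F$. Let $h$ be Kolmogorov's network for $f$, which has $(2d+1)(d+1)$ neurons.

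**Second – The Rounds.** Start with $s^i=\operatorname{Enc}(x_i)$ and $w=0$. By Lemma 4.3, $\operatorname{Inv}(0)$ holds. After $m+1$ rounds, $\operatorname{Inv}(m+1)$ holds. As $\|s\|_1\le m$, the $J$-consistent code $(m+1)w$ is then full.

Let $h_*=\operatorname{Dec}((m+1)w)$. By Lemma 4.4,
$$h_*^{\rm MN}(B)\subseteq[f_--2^{1-L},\,f_++2^{1-L}].$$
The network $h_*$ does not depend on $B$. Since $(\lambda+1)2^{1-L}\le\varepsilon/2$, it is $\varepsilon/2$-precise.

**Third – Exact Encoding.** Put $\operatorname{clip}(v)=1-\operatorname{ReLU}(1-\operatorname{ReLU}(v))$. Append the neurons of $h$ and output
$$h_*+\varepsilon\Bigl(\operatorname{clip}\bigl(\tfrac{h-h_*}{\varepsilon}+\tfrac12\bigr)-\tfrac12\Bigr).$$
This equals $f$, because $|h-h_*|\le\varepsilon/2$ pointwise. By Lemma 4.1(a), it holds that the clipped value lies in $[0,1]$. The bounds therefore widen by at most $\varepsilon/2$ on each side.

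In total we used $2dL+1$ copies of $g$, one copy of $h$, and $O(d^2L^2)$ further ReLUs. $\square$

### 4.2 Triangle

Under $\Delta$, an activation may be replaced by one of its chords without changing any earlier neuron. In high dimension, a few chords per neuron serve most boxes. This leaves a network with few parameters, however complicated its activations were.

Let $V=\{\frac13,\frac23\}^d$. A *random box* has independent sides equal to $[0,\frac13]$, $[\frac13,\frac23]$ or $[\frac23,1]$, with probabilities $\frac14,\frac12,\frac14$. It is an $\ell_\infty$-ball of radius $\frac16$. A *random pair* $(B,x)$ consists of a random box and a uniform point of $B\cap V$.

**Lemma 4.7 (Surrogates).** For every $S\ge1$ there is a family of $\exp(O(d^2S^9))$ objects $(\sigma,\mathcal A)$, where $\sigma\colon V\to\{-1,0,1\}$ and $\mathcal A$ is a set of pairs $(B,x)$ of probability at least $0.99$, with the following property. For every network $h$ of size at most $S$, with arbitrary activations, there is a member $(\sigma,\mathcal A)$ such that $h^\Delta(B)$ contains a number of sign $\sigma(x)$ whenever $(B,x)\in\mathcal A$.

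**Theorem 4.8 (Exponential Separation).** There is $c>0$ such that, for all large $d$, some finite family of labelled balls of radius $\frac16$ in $[0,1]^d$ has both properties:

(i) a network of size $O(d^2)$ with continuous activations MN-certifies all of them;

(ii) no network of size at most $2^{cd}$, with any activations, $\Delta$-certifies more than 51% of them.

Moreover, some 1-Lipschitz function has no network of size at most $2^{cd}$ whose $\Delta$-analysis is $\frac17$-precise.

*Proof.* Draw $n=\lfloor\frac12(8/7)^{d/2}\rfloor$ independent random pairs and give them independent uniform labels. Two random boxes are at distance at least $\frac13$ except with probability $(7/8)^d$. So all the boxes are this far apart with probability at least $7/8$.

Fix $(\sigma,\mathcal A)$. With probability at least $0.495$, a sample lies in $\mathcal A$ and its label differs from $\sigma(x)$. By Hoeffding's inequality, at least 49% of the samples have this property, except with probability $e^{-n/20000}$. For $S=\lfloor2^{cd}\rfloor$ and small $c$, a union bound over the family of Lemma 4.7 gives (ii) with probability tending to 1.

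Fix a sample for which both events occur. Let $f(x)$ be the smaller of $\frac13$ and the distance from $x$ to the negative boxes. Then $f=0$ on the negative boxes and $f=\frac13$ on the positive ones. Subtracting $\frac16$ from any $\frac17$-precise network for $f$ certifies every box. Hence Theorem 4.6(ii) gives (i), and (ii) gives the last claim. $\square$

## 5 Convex Relaxations with Exact Precision

We now show that the size in Theorem 4.6(ii) must grow as $\varepsilon\to0$. Fix $d\ge2$.

Intuitively, a gate with $d-1$ inputs cannot follow all $d$ coordinates once its input may be averaged. On a suitable grid, we can pin its input to a value that ignores one coordinate. Doing this at every gate produces spurious states described by too few parameters to follow the target function.

An *$n$-grid* is a product $G=G_1\times\dots\times G_d$ of $n$-element sets of reals. For a subgrid $X$, we write $X_{-i}$ for the list of its factors other than $X_i$.

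**Definition 5.1 (Staircase).** A *staircase* is a sequence of boxes $B_1,\dots,B_{2q}$ such that, whenever $a<b$, the box $B_a$ lies strictly below $B_b$ in some coordinate. Its *pairs* are $(B_{2a-1},B_{2a})$. A staircase $\pi$ with corners in $[n]^d$ can be moved to any $n$-grid $G$ by the increasing bijections $[n]\to G_i$. We call the result $\pi(G)$.

**Definition 5.2 (Tame Array).** A *template* consists of an order $r\ge1$ and a semialgebraic map $\Phi$ on $(\mathbb R^M)^d$. A map $T$ on the $r$-subgrids of a grid is *$\Phi$-tame* if
$$T(X)=\Phi(a_1(X_{-1}),\dots,a_d(X_{-d}))$$
for some, otherwise arbitrary, maps $a_i$ into $\mathbb R^M$.

**Lemma 5.3 (Hitting).** For every template $\Phi$ with finite range and every staircase $\pi$, there is a staircase $\pi'$ with the following property. For every placement $\pi'(G')$ and every $\Phi$-tame coloring on $G'$, there is a monochromatic subgrid $G$ such that all pairs of $\pi(G)$ are pairs of $\pi'(G')$.

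**Lemma 5.4 (Pinning).** For every template $\Phi$ of order $r$ there is a template $\Phi'$ of order $dr$ such that, for every staircase $\pi$, some staircase $\pi'$ has the following property. Take any placement $\pi'(G')$, any $\Phi$-tame $T$ on $G'$, and any gate $g$ of arity $d-1$. Then there are a subgrid $G$, with all pairs of $\pi(G)$ among those of $\pi'(G')$, and a $\Phi'$-tame $T'$ on $G$ satisfying
$$T'(X)\in g\bigl(\operatorname{conv}\{T(Y):Y\text{ an $r$-subgrid of }X\}\bigr).\tag{2}$$

**Theorem 5.5 (Hard Staircase).** For all $S$ and $R$ there is a staircase $\pi$ with the following property. Take any placement of $\pi$, any network with at most $S$ gates of arity less than $d$, and any $R$-analyses of the boxes. Then, in some pair, an output for the first box is at least as large as an output for the second.

*Proof.* By padding, we may assume exactly $S$ gates, each of arity $d-1$. We proceed in four steps.

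**First – Templates.** The array $T_0(\{x\})=x$ is tame for a template $\Phi_0$ of order 1, because $d\ge2$. Lemma 5.4 gives templates $\Phi_1,\dots,\Phi_S$, where $\Phi_j$ has order $d^j$. Put $r=d^S$.

For a $2r$-subgrid $X$, let $X'$ be the product of the lower half of $X_1$ and the upper halves of the other factors. Let $X''$ be the product of the remaining halves. Given a $\Phi_S$-tame array $T_S$ and an affine output map, color $X$ by whether the output at $T_S(X')$ is smaller than the output at $T_S(X'')$. This coloring is tame for a fixed template $\Phi_*$ (Appendix C).

**Second – The Staircase.** Let $w$ be large in terms of $d,S,R$, and put $I_t=[(t-1)w+1,\,tw]$. Let $\pi_{S+1}$ be the staircase on $[4w]^d$ given by
$$B_1=I_1\times I_2^{d-1},\quad B_2=I_2\times I_1^{d-1},\quad B_3=I_4\times I_3^{d-1},\quad B_4=I_3\times I_4^{d-1}.$$
Obtain $\pi_S$ from $\pi_{S+1}$ by Lemma 5.3 for $\Phi_*$. For $j=S,\dots,1$, obtain $\pi_{j-1}$ from $\pi_j$ by Lemma 5.4 for $\Phi_{j-1}$. Put $\pi=\pi_0$.

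Given a placement and a network, apply Lemma 5.4 gate by gate, and then Lemma 5.3. This yields a $4w$-grid $G$ such that both pairs of $\pi_{S+1}(G)$ are pairs of the placement. On $G$ we have arrays $T_0,\dots,T_S$ related by (2), and the final coloring is constant.

**Third – Spurious States.** Fix one of the four placed boxes and its analysis $(Z_j)$. We find nested subgrids $H_0\supseteq\dots\supseteq H_S$ such that $T_j$ maps every $d^j$-subgrid of $H_j$ into $Z_j$.

Let $H_0$ be the $w$-subgrid of $G$ inside the box. Given $H_j$, color each of its $d^j$-subgrids $Y$ by a convex piece of $Z_j$ containing $T_j(Y)$. The product Ramsey theorem gives a large monochromatic $H_{j+1}$. For subgrids of $H_{j+1}$, the hull in (2) lies in $Z_j$, so $T_{j+1}$ takes values in $Z_{j+1}$. If $w$ is large enough, $H_S$ contains an $r$-subgrid.

**Fourth – Conclusion.** The four boxes thus contain $r$-subgrids $X^1,\dots,X^4$ such that the output $t_a$ at $T_S(X^a)$ is an output of the analysis of the $a$-th box. Both $(X^1,X^2)$ and $(X^4,X^3)$ have the form $(X',X'')$. As the coloring is constant, $t_1<t_2$ implies $t_4<t_3$. Hence $t_1\ge t_2$ or $t_3\ge t_4$. $\square$

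It remains to place all these staircases in a single function.

**Lemma 5.6 (Realization).** For every sequence of staircases there is a 1-Lipschitz, $C^\infty$, convex, nondecreasing $f\colon[0,1]^d\to[0,1]$ such that each staircase has a placement in $[0,1]^d$ with $\max_Bf<\min_{B'}f$ for all its pairs $(B,B')$.

**Corollary 5.7 (Impossibility).** For every $d\ge2$ there is a 1-Lipschitz, $C^\infty$, convex, nondecreasing $f$ with the following property. For all $S$ and $R$ there is $\varepsilon>0$ such that no network with at most $S$ gates of arity less than $d$ has an $\varepsilon$-precise $R$-analysis. In particular, no finite such network has an exactly precise one.

*Proof.* Apply Lemma 5.6 to the countably many staircases of Theorem 5.5. Given $S$ and $R$, take $\varepsilon$ below half of the smallest gap $\min_{B'}f-\max_Bf$ in the corresponding staircase. $\square$

## 6 Conclusion

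We studied the number of neurons needed for precise analysis on all boxes and found that: (i) under MN, every ReLU network can be made $\varepsilon$-precise at polynomial cost; (ii) with free activations, MN needs quadratically many neurons in the dimension, while single-neuron relaxations need exponentially many; and (iii) exact precision remains out of reach, even for smooth, convex, monotone functions.

Three limitations remain. The separation in Theorem 4.8 counts neurons and uses activations with long descriptions. The growth in $1/\varepsilon$ implied by Corollary 5.7 is far slower than our upper bound. Finally, that corollary covers neither overlapping groups nor groups of $d$ or more neurons.

## A Deferred Proofs on Multi-Neuron Relaxations

The set $Z_j$ projects onto $Z_{j-1}$, so whatever holds continues to hold when neurons are added. The definition of MN also gives the following principle.

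> $(\star)$ A convex condition holds on $Z_j$ if it is satisfied by $(z,\varphi_j(v_j(z)))$ for every $z\in Z_{j-1}$.

**Proof of Lemma 4.1.** Part (a) is immediate from $(\star)$.

For (b), put $G_i=G(z,y_1,\dots,y_i,\varphi_{i+1}(v_{i+1}),\dots,\varphi_q(v_q))$. For $i\ge1$, this is a concave function of the state. It equals $G_{i-1}$ when $y_i=\varphi_i(v_i)$. So $(\star)$ takes us from $G_{i-1}\ge0$ to $G_i\ge0$, and we conclude by induction.

For (c), fix $b$. On the cube, $e=\|s-b\|_1$ is an affine function of $s$. We show by induction that $|y-y(b)|\le\Lambda_ye$ holds for each neuron $y$ of $N$, where $y(b)$ is its true value on input $b$. The bounds for $s$ and for the earlier neurons give $|v-v(b)|\le\Lambda_ve$ for its pre-activation. Multiply by the Lipschitz constant of the activation and apply $(\star)$. The constants depend only on the weights and activations of $N$. $\square$

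**Proof of Lemma 4.3.** For $\ell=1,\dots,L$ put
$$\theta_\ell=\sum_{j<\ell}s_{j,1}2^{-j}+2^{-\ell},\qquad y_\ell=\operatorname{ReLU}(C(x-\theta_\ell)),\qquad s_{\ell,0}=\operatorname{ReLU}(1-y_\ell),\qquad s_{\ell,1}=1-s_{\ell,0}.$$
Rule (a) gives $s_{\ell,0}\in[0,1]$ and $s_{\ell,1}\le y_\ell$.

For a prefix $p$ of length $\ell-1$, we have $|s_{j,1}-p_j|=s_{j,1-p_j}$. Hence $|\theta_\ell-\operatorname{mid}(p)|\le\operatorname{dev}_p(s)$.

- If $\operatorname{mid}(p)>u$, then $C(x-\theta_\ell)\le C\operatorname{dev}_p(s)$. Rule (a) gives $s_{\ell,1}\le y_\ell\le C\operatorname{dev}_p(s)$.
- If $\operatorname{mid}(p)<l-2^{-L}$, then $y_\ell\ge C(x-\theta_\ell)\ge1-C\operatorname{dev}_p(s)$. Rule (a) gives $s_{\ell,0}\le C\operatorname{dev}_p(s)$. $\square$

**Proof of Lemma 4.4.** Put $K_\ell=(3C)^{L-\ell}$ and $D_{L+1}=0$. For $\ell=L,\dots,1$ let
$$P_\ell=\operatorname{ReLU}\bigl(\tfrac{1+D_{\ell+1}}2-K_\ell s_{\ell,0}\bigr),\qquad N_\ell=\operatorname{ReLU}\bigl(\tfrac{1-D_{\ell+1}}2-K_\ell s_{\ell,1}\bigr),\qquad D_\ell=P_\ell-N_\ell.$$
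The output is $(1+D_1)/2$. By rule (a) and induction, $P_\ell,N_\ell\in[0,1]$ holds. So the output lies in $[0,1]$.

Choose digits $p_1,\dots,p_L$ successively, with $p_\ell=1$ exactly if $\operatorname{mid}(p_1\cdots p_{\ell-1})\le u$. Since $u\ge0$, we have $\sum_\ell p_\ell2^{-\ell}\le u$. Put
$$e_\ell=\sum_{j<\ell}s_{j,1-p_j},\qquad U_{L+1}=0,\qquad U_\ell=\tfrac12(U_{\ell+1}+2p_\ell-1)\in[-1,1].$$
We show by downward induction that $D_\ell\le U_\ell+K_{\ell-1}e_\ell$ holds. This is clear for $\ell=L+1$.

- Let $p_\ell=1$. Then $U_\ell\ge0$ and $e_{\ell+1}=e_\ell+s_{\ell,0}$. So the pre-activation of $P_\ell$ is at most $U_\ell+K_\ell e_\ell$. By rule (a), the same bound holds for $P_\ell$, and hence for $D_\ell$.
- Let $p_\ell=0$. Then (1) gives $s_{\ell,1}\le Ce_\ell$. Hence $e_{\ell+1}\le2Ce_\ell$ and, by fullness, $s_{\ell,0}\ge1-Ce_\ell$. Rule (a) gives $P_\ell\le CK_\ell e_\ell$ and $N_\ell\ge-U_\ell-2CK_\ell e_\ell$. So $D_\ell\le U_\ell+3CK_\ell e_\ell$.

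As $e_1=0$, the output is at most
$$\tfrac{1+U_1}2=\sum_\ell p_\ell2^{-\ell}+2^{-L-1}\le u+2^{-L}.$$
Exchanging the digits 0 and 1 turns an $[l,u]$-consistent code into a $[1-u,1-l]$-consistent one and negates every $D_\ell$. The argument did not use the order of $P_\ell$ and $N_\ell$, so it also gives the lower bound. $\square$

**Proof of Lemma 4.5.** We treat the concave functions $\min(v,1-v)$ and $\min(Kv,1)$ as activations. Each is an affine function minus one ReLU, so this is only an affine change of coordinates in the state. Let $\mathcal V$ be the cone of $J$-consistent codes. Put
$$\delta(s)=\sum_{k=1}^m\min(s_k,1-s_k),$$
the $\ell_1$-distance from $s$ to the nearest Boolean vector. The round has four parts, computed in the order given.

*Evaluation.* Compute $o=N(s)$, where $N=\operatorname{Enc}\circ g\circ(\operatorname{Dec},\dots,\operatorname{Dec})$. Take $\Lambda_0$ from rule (c) and put $\Lambda=\Lambda_0+2C$. We claim that
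$$\operatorname{dist}_\infty(o,\mathcal V)\le\Lambda\,\delta(s)\tag{3}$$
holds. Consider any point of the analysis set, and let $b$ be a Boolean vector nearest to $s$. By rule (c), $\|o-N(b)\|_\infty\le\Lambda_0\delta(s)$.

If $\delta(s)\ge1/(2C)$, then $\|o\|_\infty\le1+\Lambda_0\delta(s)\le\Lambda\delta(s)$. As $0\in\mathcal V$, this gives (3).

Otherwise, each $b^i$ is full, because $s^i$ is. It is also $I_i$-consistent. Indeed, an inequality (1) violated by $b^i$ would read $1\le0$. For $s^i$, its left side would then exceed $\frac12$ and its right side would be below $\frac12$.

Apply Lemmas 4.4 and 4.3 to the single point $b$, where MN is exact evaluation. The decoded point lies in $F$ and within distance $2^{1-L}$ of $B$. So $g$ takes a value in $[f_-,f_+]$ there, and $N(b)\in\mathcal V$. This proves (3).

*Penalty.* Add the neurons $q_k=\min(s_k,1-s_k)$ and put $Q=\Lambda\sum_kq_k$. By $(\star)$, $0\le Q\le\Lambda\delta(s)$ holds. The distance to $\mathcal V$ is a convex function, so rule (b) turns (3) into
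$$\operatorname{dist}_\infty(o,\mathcal V)\le Q.\tag{4}$$

*Filter.* Define $\kappa_\ell=1+C\sum_{j<\ell}(\kappa_j+1)$. In order of increasing $\ell$, add the neurons
$$c_{\ell,\beta}=\operatorname{ReLU}(o_{\ell,\beta}-\kappa_\ell Q).$$
Consider an inequality (1) defining $\mathcal V$, with prefix $p$ and index $(\ell,\beta)$. By (4), at each point there is $o^*\in\mathcal V$ within distance $Q$ of $o$. Thus
$$o_{\ell,\beta}\le Q+C\operatorname{dev}_p(o^*)\le Q+C\sum_{j<\ell}\bigl(c_{j,1-p_j}+(\kappa_j+1)Q\bigr)=C\operatorname{dev}_p(c)+\kappa_\ell Q.$$
Rule (a) gives $c_{\ell,\beta}\le C\operatorname{dev}_p(c)$. So $c\in\mathcal V$ holds, and hence so does $w+c\in\mathcal V$. Since $o_{\ell,0}+o_{\ell,1}=1$, we also have
$$W(c)\ge1-2\kappa_L\Lambda\,\delta(s).\tag{5}$$

*Amplification.* Put $K=4\kappa_L\Lambda(3m+1)$ and $\alpha(v)=\min(Kv,1)$. Compute $s'=\alpha(s)$ and $w'=\alpha(w+c)$ entrywise, in order of decreasing $\ell$. By $(\star)$, all entries lie in $[0,1]$ and $s'\ge s$. So the input codes remain full.

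Applied exactly, $\alpha$ preserves each inequality (1). Either some entry on the right becomes 1, or the right side is multiplied by $K$ while the left side grows by at most this factor. The entry on the left is computed before those on the right, so rule (b) applies. This proves the first two conditions of $\operatorname{Inv}(t+1)$.

The weight $W$ is concave and nondecreasing. By rule (b), the third condition therefore follows once we show that
$$\sum_k\alpha(s_k)+(m+1)\,W(\alpha(w+c))\ge t+1$$
holds. Suppose it fails at some point.

Since $t\le m$ and $\alpha(a)+\alpha(a')\ge\min(K(a+a'),1)$ for $a,a'\ge0$, we must have $W(w+c)<1/K$. Hence $W(w)<1/K$ and $W(c)<1/K$. Now $\operatorname{Inv}(t)$ gives $\|s\|_1>t-(m+1)/K$.

Moreover, the set $H=\{k:s_k\ge1/K\}$ has at most $t$ elements, and the entries outside $H$ sum to at most $m/K$. Therefore
$$\delta(s)\le\sum_{k\in H}(1-s_k)+\sum_{k\notin H}s_k\le t-\|s\|_1+\frac{2m}K<\frac{3m+1}K.$$
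By (5), $W(c)>\frac12\ge1/K$, a contradiction.

No weight of the round depends on $B$ or $t$. Besides $g$, it uses $3m+6L$ ReLUs. $\square$

## B Deferred Proofs on the Triangle Relaxation

We use two known results.

- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). For an absolute constant $c_0$, any $N\ge1$ real polynomials in $q$ variables, of degree at most $D\ge1$, take at most $(c_0DN)^q$ sign vectors in $\{-1,0,1\}^N$.
- **Small-set expansion** (O'Donnell, 2014, §9.5). Let $x,x'$ be uniform, $\rho$-correlated points of the Boolean cube, with $0\le\rho\le1$. A set of density $a$ contains both with probability at most $a^{2/(1+\rho)}$.

**Proof of Lemma 4.7.** Pad the network to size $S$. Let $\mu$ be the uniform measure on $V$, and put $P=(200S)^6$.

*The surrogate.* We replace the activations in order. Let $\tilde v_j\colon V\to\mathbb R$ be the $j$-th pre-activation after the earlier replacements.

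Among its values choose at most $P+1$ knots, including the smallest and the largest, so that each open gap between consecutive knots has a preimage of measure at most $1/P$. Greedily taking the farthest admissible next knot achieves this, since every step but the last passes mass greater than $1/P$. We call these preimages the *cells* of neuron $j$.

Replace $\varphi_j$ by its linear interpolant at the knots. Let $\sigma(x)$ be the sign of the final output of the resulting network.

*Surviving points.* For a box $B$, start with all of $B\cap V$. At each neuron, delete the lowest and the highest cell that meet the remaining points. Let $\mathcal A$ consist of the pairs $(B,x)$ in which $x$ is never deleted.

We claim that the surrogate state of a point surviving neuron $j$ lies in the set $Z_j$ of the original network. Assume this for $j-1$. If $\tilde v_j(x)$ is a knot, the surrogate evaluates $\varphi_j$ exactly, and the claim follows. Otherwise, there are points surviving neuron $j-1$ in both a lower and a higher cell. The interval $v_j(Z_{j-1})$ then contains both knots adjacent to $\tilde v_j(x)$, so the relaxation contains the chord between them.

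Hence $h^\Delta(B)$ contains a number of sign $\sigma(x)$ for every $(B,x)\in\mathcal A$.

*Few points are deleted.* Let $\mu_B$ be the uniform measure on $B\cap V$. For a random box $B$, two independent draws from $\mu_B$ are uniform and $\frac12$-correlated. With $E$ ranging over the cells of one neuron,
$$\bigl(\mathbb E_B\max_E\mu_B(E)\bigr)^2\le\sum_E\mathbb E_B\,\mu_B(E)^2\le\sum_E\mu(E)^{4/3}\le P^{-1/3}.$$
So a random pair is deleted with probability at most $2SP^{-1/6}=0.01$.

*Counting.* The object $(\sigma,\mathcal A)$ is determined by $\sigma$ and by the positions of all $\tilde v_j(x)$ among the knots. A surrogate is described by $q=O(Sd+S^7)$ reals: the weights, the knots, and a slope and an intercept for each position.

Fix the positions for all neurons before $j$, and the number of knots of neuron $j$. The positions for neuron $j$ are then given by the signs of at most $2^d(P+1)$ polynomials of degree at most $2j$ in these reals. The same reasoning applies to $\sigma$. Multiplying the $S+1$ sign-pattern bounds gives
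$$\exp\bigl(O(Sq(d+\log S))\bigr)=\exp(O(d^2S^9))$$
possibilities. $\square$

## C Deferred Proofs on Exact Precision

Besides the sign-pattern bound, we use the following results.

- **Product Ramsey** (Graham et al., 1990). For all $d,r,n$ and any finite number of colors, there is $q$ such that every coloring of the $r$-subgrids of a $q$-grid is constant on those of some $n$-subgrid.
- **Helly.** A finite family of convex sets in $\mathbb R^{d-1}$ has a common point if every subfamily of at most $d$ sets has one.
- **Colorful Helly** (Lovász; see Bárány, 1982). Take $d$ nonempty finite families of compact convex sets in $\mathbb R^{d-1}$. If every choice of one set from each family has a common point, then one of the families has a common point.
- **Tarski–Seidenberg** (Bochnak et al., 1998). Sets and maps with first-order definitions over the real field are semialgebraic.

Tameness survives restriction to a subgrid. It also survives the following operation, for any $r'\ge r$:

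1. Given an $r'$-subgrid $X$, list the values $T(Y)$ on all its $r$-subgrids $Y$.
2. Append a fixed number of reals, each of which is a constant or a function of a single $X_{-i}$.
3. Apply a fixed semialgebraic map.

Indeed, $Y_{-i}$ is determined by $X_{-i}$ and the position of $Y$ in $X$. The new template does not depend on the grid or on the values appended. Network weights always enter as appended constants.

**Proof of Lemma 5.3.** Let $\pi$ have corners in $[n]^d$, and take $q$ from the product Ramsey theorem. Divide $[Nq]^d$ into $N^d$ blocks, each a $q$-grid of consecutive integers. In each block choose a uniformly random $n$-subgrid, independently, and place $\pi$ on it.

Let $\pi'$ be the concatenation of these placements, in lexicographic order of the blocks. It is a staircase, because an earlier block lies strictly below a later one in some coordinate.

For a fixed coloring, each chosen subgrid is monochromatic with probability at least $\eta=\binom qn^{-d}$. So none is monochromatic with probability at most $\exp(-\eta N^d)$.

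Only the colors of $r$-subgrids inside a block matter. There are $O(N^d)$ such subgrids, and together they involve only $O(N^{d-1})$ of the reals $a_i(X_{-i})$. Each color is determined by the signs of a fixed finite list of polynomials in the arguments of $\Phi$. Hence the $\Phi$-tame colorings induce only $\exp(O(N^{d-1}\log N))$ colorings of these subgrids.

For large $N$, a union bound gives one choice of subgrids that works for all of them. As the maps $a_i$ are arbitrary, moving $\pi'$ to another grid changes nothing. $\square$

**Proof of Lemma 5.4.** Write $g(z)=(z,\varphi(Az))$. For a $dr$-subgrid $X$, a coordinate $i$ and an $r$-element set $U\subseteq G'_i$, put
$$K_i(U,X_{-i})=\operatorname{conv}\{AT(Y): Y\text{ an $r$-subgrid},\ Y_i=U,\ Y_j\subseteq X_j\text{ for }j\ne i\}\subset\mathbb R^{d-1}.$$

*Choosing a coordinate.* Consider the $d$ families $\{K_i(U,X_{-i}):U\subseteq X_i\}$. If one set is chosen from each, with indices $U_1,\dots,U_d$, then all chosen sets contain $AT(U_1\times\dots\times U_d)$. By colorful Helly, some family has a common point. Color $X$ by the least such $i$.

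By Tarski–Seidenberg, this coloring is tame for a template that depends only on $\Phi$. Lemma 5.3 provides $\pi'$, and then a subgrid $G$ on which the color is a constant $i$.

*Pinning the gate.* Fix $X_{-i}$ within $G$. Any $d$ of the $r$-element sets $U\subseteq G_i$ lie in a common $dr$-element subset of $G_i$, so the corresponding sets $K_i(U,X_{-i})$ intersect. By Helly's theorem, these sets share a point $p(X_{-i})$ as $U$ ranges over all $r$-element subsets of $G_i$.

Thus, for every $dr$-subgrid $X$ of $G$, the compact convex set
$$\{z\in\operatorname{conv}\{T(Y):Y\subseteq X\}: Az=p(X_{-i})\}$$
is nonempty. Let $z(X)$ be its point of least Euclidean norm, and put
$$T'(X)=\bigl(z(X),\ \varphi(p(X_{-i}))\bigr).$$
This equals $g(z(X))$, which gives (2).

*Tameness.* Both $p(X_{-i})$ and $\varphi(p(X_{-i}))$ depend only on $X_{-i}$. Append them to $a_i$, append zeros to the other $a_j$, and let the template read the sum of these entries. The least-norm point is a semialgebraic function of the $T(Y)$, $A$ and $p$, with value 0 when the set is empty. So $T'$ is tame for a template $\Phi'$ that does not depend on $i$, $g$ or $\pi$. $\square$

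**Proof of Lemma 5.6.** First take a single staircase $(B_b)$ with lower corners $l^b\in[n]^d$. Place it in $[-1,0]^d$ by applying $t\mapsto-(d+1)^{-t}$ in every coordinate. Put
$$\ell_b(x)=d+1+\sum_i(d+1)^{l^b_i}x_i.$$
On $B_b$, every summand is at least $-1$, so $\ell_b\ge1$. On $B_a$ with $a<b$, one summand is at most $-(d+1)$ and the others are negative, so $\ell_b\le0$. We also have $\ell_b\le0$ on $(-\infty,-1]^d$.

Let $\rho$ be $C^\infty$, convex and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Choose $\omega_b>0$ successively so that
$$\omega_b\rho(1)>\max_{[-1,0]^d}\sum_{a<b}\omega_a\rho(\ell_a).$$
Then $\Psi=\sum_b\omega_b\rho(\ell_b)$ is smooth, convex, nondecreasing and nonnegative. It vanishes on $(-\infty,-1]^d$ and satisfies $\max_{B_{b-1}}\Psi<\min_{B_b}\Psi$.

For the $k$-th staircase, move this construction to the cube $Q_k=[2^{-k},2^{1-k}]^d$ by a translation and a positive scaling. Multiply the function by a positive constant to obtain $f_k$, and let $\gamma_k>0$ be its smallest gap over the pairs of that staircase. Choose the constants successively, so small that on $[0,1]^d$:

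- all derivatives of $f_k$ up to order $k$ are at most $2^{-k}$ in absolute value;
- $f_k\le2^{-k}\gamma_j$ for all $j<k$.

Then $f=\sum_kf_k$ is $C^\infty$, convex and nondecreasing. On $Q_j$, the earlier summands vanish and the later ones add between 0 and $\gamma_j/2$. All gaps therefore remain positive. A final positive rescaling makes $f$ 1-Lipschitz with values in $[0,1]$. $\square$
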